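# Hardness Just Beyond Cliques, Stars, and Trees in Security Diffusion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a security diffusion game, a defender spreads resources over a network, and an attacker then captures nodes one by one until a deadline. Waniek, Michalak, and Alshamsi showed that optimal attacks are NP-hard to find in general, but easy to find on cliques, stars, and trees. In this work, we study how far these exact algorithms can be extended.

We give polynomial algorithms for both players on complete multipartite networks, which include cliques, stars, and cliques with a matching removed. In contrast, optimally attacking a given distribution of resources is strongly NP-hard on cliques with disjoint two-edge paths removed, on threshold networks, and on chain networks. We also settle every class defined by one forbidden induced subnetwork. If it is a proper induced subnetwork of the four-node path, both players have polynomial algorithms. Otherwise the attacker's problem is NP-complete even with no resources in place, and deciding whether the defender can keep her loss below a given bound is coNP-complete.

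## 1 Introduction

Security games describe how a defender should commit limited resources against an adversary who observes her choice [11]. Waniek, Michalak, and Alshamsi [13] combined this setting with the strategic diffusion of Alshamsi et al. [1]. In their *security diffusion game*, the attacker chooses the order in which the nodes of a network are captured. A node falls faster when many of its neighbors have fallen, and more slowly when it holds many resources.

They proved that the attacker's problem is NP-complete, using a sparse network and a specially chosen distribution of resources. They also solved the game for both players on cliques and stars, and for the attacker on trees. Waniek et al. [12] studied a variant with asymmetric edge weights and no defender. They proved NP-completeness and logarithmic inapproximability, and gave a polynomial algorithm for networks in which both treewidth and degree are bounded.

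A related literature studies orderings of nodes in which each node is charged according to its number of earlier neighbors. Király and Pálvölgyi [6] showed that meeting prescribed bounds on these numbers is NP-complete. Borsik and Madarasi [2] showed that minimizing the total charge is NP-hard for every fixed convex charge that is not linear on the positive integers. Their dichotomy classifies the cost functions and leaves the network essentially unrestricted.

These results do not say whether cliques, stars, and trees are isolated easy cases or part of a much larger tractable family. Two extensions look plausible. The first is to *almost complete* networks, since a clique is attacked simply by sorting its nodes. The second is to *nested* networks, namely threshold networks and their bipartite analogue, chain networks. Cliques and stars are the simplest threshold networks, and the class is a standard model of core–periphery structure [7, 8].

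We show that, unless P = NP, the attacker has no polynomial algorithm in either case. Attacking a given distribution of resources is strongly NP-complete on threshold networks and on chain networks (Theorem 1). The same holds on cliques from which disjoint two-edge paths have been removed (Theorem 2). The latter result is sharp. If only disjoint edges are removed, the network is complete multipartite, and we solve the game for both players on all such networks. We also supply the defender's algorithm for trees (Theorem 4).

Next, we show that degrees can play the role of resources. In three restricted classes, including cographs, even an undefended network is hard to attack, and it is coNP-complete to decide whether the defender can keep her loss below a given bound (Theorem 3).

Together, these results give three complete classifications. The first covers both players on every class defined by one forbidden induced subnetwork (Theorem 5). The other two concern the attacker (Theorem 6). One covers all hereditary classes closed under joins. The other concerns the three operations that generate trees, cliques, and complete bipartite networks: each alone gives a tractable class, while any two give an NP-complete one.

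## 2 Preliminaries

A network $G=(V,E)$ is a simple undirected graph with $n$ nodes, and $d(v)$ is the degree of $v$. Given a sequence of distinct nodes, $x(v)$ denotes the number of neighbors of $v$ that precede it. An *ordering* is a sequence of all the nodes.

A node is *universal* if it is adjacent to all others. Two nodes are *twins* if they have the same neighbors apart from each other. They are *true* twins if they are adjacent and *false* twins otherwise. The *join* of two networks is their disjoint union together with all edges between them.

A network is *$X$-free* if it has no induced copy of $X$. A class is *hereditary* if it is closed under deleting nodes. We write $P_k$ for the path on $k$ nodes and $K_2+K_1$ for an edge together with an isolated node. We use the following classes:

- A network is *complete multipartite* if its nodes can be split into parts so that two nodes are adjacent exactly when they lie in different parts. Equivalently, it is $(K_2+K_1)$-free.
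- A *threshold network* consists of a clique and an independent set whose neighborhoods are totally ordered by inclusion. Equivalently, every induced subnetwork has an isolated or a universal node [8].
- A *chain network* is a bipartite network in which the neighborhoods on one side are totally ordered by inclusion.
- A *cograph* is built from single nodes by disjoint unions and joins. Equivalently, it is $P_4$-free.

## 3 The Model of Security Diffusion Games

We use the model of [13].

**Definition 1 (Security Diffusion Game).** The game is given by a network $G$, a budget $\Phi$, and a time limit $T$. It is played in two steps:

- The defender chooses $\phi:V\to\mathbb R_{\ge0}$ with $\sum_v\phi(v)\le\Phi$. We call $w(v)=d(v)+\phi(v)$ the *weight* of $v$.
- The attacker sees $\phi$ and chooses an *attack* $\gamma$. This is a sequence of distinct nodes in which every node except the first, called the *seed*, has an earlier neighbor.

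The attack takes time
$$\tau(\gamma)=\sum_{v\in\gamma}\frac{w(v)}{\max(1,x(v))}.$$
The attacker gains, and the defender loses, the number of nodes in the longest prefix of $\gamma$ that takes time less than $T$.

Our results do not depend on whether the last inequality is strict. Let $\tau_r(\phi)$ be the least time of an attack with $r$ nodes, or $\infty$ if there is none.

**Example 1.** Take a clique on $v_1,\dots,v_4$, remove the edge $v_1v_3$, and let the weights be $2,3,4,5$. Sorting by weight, which is optimal on a clique, takes time $2+3+4+\frac53=\frac{32}3$. The attack $(v_1,v_2,v_4,v_3)$ takes only $2+3+\frac52+\frac42=\frac{19}2$.

## 4 Finding Optimal Strategies

We state the tasks of the two players as decision problems.

**Definition 2 (Optimal Attack).** Given $(G,\phi,T,r)$, decide whether $\tau_r(\phi)<T$.

**Definition 3 (Optimal Defense).** Given $(G,\Phi,T,r)$, decide whether some distribution $\phi$ within the budget has $\tau_r(\phi)\ge T$.

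In [13] the seed is part of the input to Optimal Attack. An algorithm for that version solves ours by trying every seed, so our lower bounds apply to it too.

Optimal Attack is in NP. Optimal Defense asks whether a system of linear inequalities in $n$ variables is feasible, since $\tau(\gamma)$ is affine in $\phi$. By Helly's theorem, an infeasible system contains an infeasible subsystem of at most $n+1$ inequalities. Hence Optimal Defense is in coNP. It therefore suffices to prove hardness in Theorems 1–3.

### 4.1 From Activation Times to a Quadratic Cost

When every node already has many active neighbors, activation times are nearly linear in $x(v)$. The linear part is the same for all orderings, so the quadratic part decides which is best. Related devices appear in [2], which shifts all $x(v)$ by adding a clique of universal nodes and also considers a small quadratic perturbation of a linear cost.

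**Definition 4 (Quadratic Ordering).** The input is a network $H$, a *target* $y(v)$ for each node, a bound $q$, and a positive integer $\kappa$ such that $\kappa q$ and all $\kappa y(v)$ are integers. All these integers are written in unary. The question is whether some ordering $\pi$ of $H$ satisfies
$$Q(\pi):=\sum_v\big(x(v)^2-2y(v)x(v)\big)\le q.$$

The ordering need not be an attack. Up to a constant, $Q$ is the squared distance between $x$ and $y$.

**Lemma 1.** *Consider an instance with $N$ nodes and $|y(v)|\le Y$ for all $v$. Let $B\ge4\kappa N^3(N+2Y)$ and $\lambda\ge1$ be integers, and put $\Lambda=4\kappa B^2\lambda$. Define*
$$S(\pi)=\sum_v\frac{\Lambda(B+2y(v))}{B+x(v)},\qquad \Theta=\Lambda\Big(N+\frac{2\sum_v y(v)-|E(H)|}{B}+\frac q{B^2}\Big)+2\lambda .$$
*Then $\min_\pi S(\pi)\le\Theta-\lambda$ for a yes-instance, and $\min_\pi S(\pi)\ge\Theta+\lambda$ for a no-instance.*

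*Proof.* We have the identity
$$\frac{B+2y}{B+x}=1+\frac{2y-x}{B}+\frac{x^2-2xy}{B^2}+\frac{(2y-x)x^2}{B^2(B+x)}.$$
Multiply it by $\Lambda$ and sum over the nodes, using $\sum_v x(v)=|E(H)|$. The last terms contribute at most $\Lambda N^3(N+2Y)/B^3\le\lambda$ in absolute value. Hence $S(\pi)$ is within $\lambda$ of
$$\Theta-2\lambda+4\lambda\kappa\,(Q(\pi)-q).$$
The claim follows because $\kappa(Q(\pi)-q)$ is an integer. ∎

We *add a base* to $H$ in one of two ways. The first is to add $B$ universal nodes. The second, for bipartite $H$, is to add $B$ nodes to each side and join each new node to the entire opposite side, new nodes included. In both cases the base is connected, and every node of $H$ has exactly $B$ neighbors in it.

**Lemma 2.** *Quadratic Ordering on $H$ reduces in polynomial time to Optimal Attack on $H$ with a base added in either way. The resulting instance has $r=n$, and $T$ and all $\phi(v)$ are polynomially bounded integers.*

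*Proof.* Take the least $B$ allowed by Lemma 1, add the base, and let $\lambda=n^2$. Give the base no resources. Give each node $v$ of $H$ the amount $\Lambda(B+2y(v))-d(v)$, which is a nonnegative integer. Set $T=\Theta$, which is also an integer.

For a yes-instance, the attacker captures the base in time less than $n^2$ and then follows an optimal ordering of $H$. The total time is less than $T$.

For a no-instance, consider any attack on all nodes, and let $\pi$ be the ordering it induces on $H$. A node with $x(v)$ earlier neighbors in $\pi$ has at most $B+x(v)$ earlier neighbors in the attack. The attack therefore takes time at least $S(\pi)>T$. ∎

### 4.2 Complexity Analysis for Threshold and Chain Networks

**Theorem 1.** *Optimal Attack is strongly NP-complete on connected threshold networks and on connected chain networks, even for $r=n$.*

*Proof.* The first way of adding a base preserves threshold networks, the second preserves chain networks, and both give a connected network. By Lemma 2, it suffices to show that Quadratic Ordering is NP-hard on both classes.

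We proceed in three steps. We encode exact covers by placing tokens in slots. We then express this as a quadratic cost, assuming that certain nodes appear in a fixed order. Finally, we enforce that order.

**Step 1: a slot problem.** There are *tokens* $u_1,\dots,u_a$ and *columns* $1,\dots,P$. Token $u_\ell$ must receive a *slot* $\sigma_\ell\in\{0,\dots,P\}$, which is the number of columns to its left. Let
$$F(\ell,s)=|\{j\le\ell:\sigma_j<s\}|.$$
An instance gives a list of allowed slots for each token and a set of constraints $(\ell,s,f)$. An assignment $\sigma$ is *feasible* if it respects the lists and $F(\ell,s)=f$ for every constraint.

We reduce from the NP-complete problem Exact Cover by 3-Sets [4], with universe $\{1,\dots,m\}$ and sets $S_1,\dots,S_k$. Let $P=2m+1$. Set $S_i$ receives the five tokens $u_{5i-4},\dots,u_{5i}$, each with an interval of columns:

- one *long* token, with the interval $[1,P]$;
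- four *short* tokens, with the four maximal intervals of $[1,P]\setminus\{2j:j\in S_i\}$.

A token with interval $[s_1,s_2]$ may take slot $s_1-1$, in which case it is *early*, or slot $s_2$. Let $C(i,s)$ count the early tokens of $S_1,\dots,S_i$ whose intervals contain $s$. When the lists are respected, $F(5i,s)-C(i,s)$ is the number of tokens of these sets with $s_2<s$, which is a known constant. We can therefore impose the constraints
$$C(i,s)=i\ \text{ for all $i$ and all odd $s$},\qquad C(k,2j)=k-1\ \text{ for all $j$}.$$

Every odd column lies in exactly one short interval of $S_i$, and every short interval contains an odd column. So the first family says that, for each $i$, the early tokens of $S_i$ are either just the long one or just the four short ones. In the latter case, call $S_i$ *chosen*. Then $C(k,2j)$ is $k$ minus the number of chosen sets containing $j$. Hence feasible assignments correspond to exact covers.

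**Step 2: counters in a fixed order.** We build a bipartite network $H_0$ between the tokens and a sequence of *counters* $z_1,\dots,z_p$. A counter of *level* $\ell$ is adjacent to $u_1,\dots,u_\ell$. Each counter $z_i$ also has an *offset* $\rho_i$.

Let $L=P(a+2)a^2+1$. The sequence consists of $P$ consecutive groups. Group $s$ contains, in this order:

- an *opening* counter of level $a$ and offset $\Omega$;
- for every $\ell$, a *control* counter of level $\ell$ and offset $c(\ell,s)$;
- for every constraint $(\ell,s,f)$, exactly $L$ counters of level $\ell$ and offset $f$;
- a *closing* counter of level $a$ and offset $-\Omega$.

We choose $c(\ell,s)$ and $\Omega$ below. For an ordering, let $e(v)$ be the number of earlier neighbors of $v$ in $H_0$, and let
$$R=\sum_{v\in H_0}e(v)^2-2\sum_i\rho_i\,e(z_i).$$

Suppose first that the counters appear in their given order and that no token lies inside a group. Let $\sigma_\ell$ be the number of groups before $u_\ell$. Every assignment of slots arises in this way. A counter of level $\ell$ in group $s$ has $e=F(\ell,s)$, while $e(u_\ell)$ depends only on $\sigma_\ell$.

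Let $\mathrm{bad}(\sigma)$ count the tokens that violate their lists. The indicator of $\sigma_\ell<s$ equals $F(\ell,s)-F(\ell-1,s)$, so every function of $\sigma_\ell$ is an affine function of the numbers $F(\cdot,\cdot)$. We can thus compute polynomially bounded integers $c_0$ and $2c(\ell,s)$ such that, for every $\sigma$,
$$L\cdot\mathrm{bad}(\sigma)-\sum_\ell e(u_\ell)^2=c_0-2\sum_{\ell,s}c(\ell,s)F(\ell,s).$$
This defines the control offsets. The terms with $\Omega$ cancel, and we obtain
$$R=R_0+L\Big(\mathrm{bad}(\sigma)+\sum_{(\ell,s,f)}\big(F(\ell,s)-f\big)^2\Big)+R_1 .$$
Here $R_0=-c_0-L\sum_{(\ell,s,f)}f^2$ is a constant. The term $R_1$ is the sum of $e^2$ over the opening, closing, and control counters, so $0\le R_1\le L-1$. With $q_0=R_0+L-1$, we have $R\le q_0$ exactly when $\sigma$ is feasible.

Now suppose that the counters are in order but some token lies inside a group. The terms with $\Omega$ then add up to at least $2\Omega$. The other terms add up to at least $-2a\sum|\rho_i|$, where the sum omits the opening and closing counters. A polynomially large integer $\Omega$ therefore forces $R>q_0$. We have shown:

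> (∗) An exact cover exists if and only if some ordering of $H_0$ lists $z_1,\dots,z_p$ in this order and has $R\le q_0$.

**Step 3: enforcing the order.** Let $W=a+\max_i|\rho_i|$, and let $g$ be the least integer exceeding $2W+|q_0|+a\sum_{i=1}^p|\rho_i|$. We obtain $H$ by adding a *backbone* to $H_0$.

- **Nodes.** The backbone contains $v_1,\dots,v_{2gp}$, where $v_{2gi}=z_i$ and the other nodes are new. In the threshold case it also contains a new node $v_0$. In the chain case it instead contains new nodes $v'_1,\dots,v'_{2gp}$.
- **Edges.** In the threshold case the backbone is a clique. In the chain case every $v_j$ is joined to every $v'_{j'}$.

The tokens have nested neighborhoods, so $H$ is a threshold network or a chain network, respectively.

The *reference order* of the backbone is $v_0,v_1,v_2,\dots$ in the first case and $v'_1,v_1,v'_2,v_2,\dots$ in the second. Counter $z_i$ has *rank* $2i$. Every other backbone node has rank $2i-1$, where $z_i$ is the next counter in the reference order. The targets are
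$$y(z_i)=2gi+\rho_i,\qquad y(v)=g\cdot\mathrm{rank}(v)\ \text{ for other backbone nodes},\qquad y(u_\ell)=0.$$

For a backbone node $v$, let $b(v)$ count its earlier backbone neighbors. In the reference order $b(z_i)=2gi$. Substituting $x=b+e$ gives
$$Q=Q_b+R+2\sum_i\big(b(z_i)-2gi\big)\big(e(z_i)-\rho_i\big)-4g\sum_i i\rho_i,\tag{1}$$
where $Q_b=\sum_v b(v)^2-2g\sum_v\mathrm{rank}(v)\,b(v)$. Let $Q^*$ be the value of $Q_b$ in the reference order. We set $q=Q^*+q_0-4g\sum_i i\rho_i$ and $\kappa=2$.

If an exact cover exists, insert the tokens into the reference order as in (∗). Then (1) gives $Q\le q$.

For the converse, we first check that the reference order minimizes $\sum_v b(v)^2$. For a clique this sum is the same in every ordering. In the chain case, number the backbone nodes on each side in order of appearance. Since $b^2=1+3+\dots+(2b-1)$, each edge contributes $2j-1$ to the sum, where $j$ is the number of its earlier endpoint. In the reference order, $j$ is the minimum of the two endpoint numbers for every edge, so the sum is minimal.

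Now take any ordering with $Q\le q$. Call a backbone edge *reversed* if its earlier endpoint has strictly higher rank than its later one, and let $J$ count the reversed edges. The sum $\sum_v\mathrm{rank}(v)b(v)$ adds up the ranks of the later endpoints of all backbone edges. Hence $Q_b\ge Q^*+2gJ$.

No other node has the rank of $z_i$, so $|b(z_i)-2gi|$ is at most the number of reversed edges at $z_i$. These numbers sum to at most $2J$. By (1),
$$q_0\ge R+(2g-4W)J.$$
Every ordering has $R\ge-2a\sum_i|\rho_i|$, so the choice of $g$ forces $J=0$. Thus $R\le q_0$.

Finally, $J=0$ implies that $z_i$ precedes $z_{i+1}$. In the threshold case they are adjacent, and in the chain case both are adjacent to $v'_{2gi+1}$, which has rank $2i+1$. By (∗), an exact cover exists. ∎

### 4.3 Complexity Analysis for Almost Complete Networks

**Theorem 2.** *Optimal Attack is strongly NP-complete, even for $r=n$, on networks obtained from a clique by deleting the edges of node-disjoint copies of $P_3$.*

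In words, the problem is already hard when every node has at most two non-neighbors.

*Proof.* The class is closed under adding universal nodes, so by Lemma 2 it suffices to treat Quadratic Ordering. We reduce from Numerical Matching with Target Sums, which is strongly NP-complete [4, SP17]. Its input consists of integers $\alpha_1,\dots,\alpha_m$, $\beta_1,\dots,\beta_m$, and $s_1,\dots,s_m$. The question is whether the $\alpha_i$ can be paired with the $\beta_j$ so that the sums form the multiset $\{s_1,\dots,s_m\}$.

We create one deleted path for each pair $(i,j)$. Each path will have two equally good arrangements, and the best orderings will be those that select pairs with three prescribed marginals. Selection problems of this kind are familiar from discrete tomography [3].

After multiplying all numbers by $m$ and shifting the three lists consistently, we may assume that
$$\sum_i\alpha_i+\sum_j\beta_j=0\qquad\text{and}\qquad\max_i\alpha_i<\min_j\beta_j.$$
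Let $M=m^2$. We may also assume that the $s_k$ form a submultiset of the $M$ sums $\alpha_i+\beta_j$, as otherwise the answer is no. Let $Z=\max_i|\alpha_i|+\max_j|\beta_j|$ and $\varepsilon=1/(40MZ)$, and define
$$c(z)=-\tfrac12+(2M-1)\varepsilon z,\qquad l(z)=(5M-2)\varepsilon z.$$

We use the following multisets. Unions and differences respect multiplicities, and $A+t$ denotes $A$ with every element shifted by $t$.

- $\mathcal C$ consists of $c(\alpha_i+\beta_j)$ over all pairs $(i,j)$. It has $M$ elements, all within $\frac18$ of their mean $-\frac12$.
- $\mathcal L$ consists of $l(\alpha_i)$ and $l(\beta_j)$ over all pairs $(i,j)$. It has $2M$ elements, all within $\frac18$ of their mean $0$.
- $\mathcal C_0=\{c(s_1),\dots,c(s_m)\}$ and $\mathcal L_0=\{l(\alpha_1),\dots,l(\alpha_m),l(\beta_1),\dots,l(\beta_m)\}$.
- $A^*=\mathcal C\cup(\mathcal C+2)\cup\mathcal L\cup(\mathcal L+1)$.

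The network $H$ has $N=6M$ nodes.

- **Nodes.** For every pair $(i,j)$ there is a *triple*, consisting of a *center* with target $c(\alpha_i+\beta_j)$ and two *ends* with targets $l(\alpha_i)$ and $l(\beta_j)$. There are also $3M$ *fillers*, whose targets form the multiset
$$(\mathcal C\setminus\mathcal C_0)\ \cup\ (\mathcal C_0+2)\ \cup\ \mathcal L_0\ \cup\ \big((\mathcal L\setminus\mathcal L_0)+1\big).$$
- **Edges.** All edges are present, except those between a center and its own two ends.

Fix an ordering, and let $t(v)$ be the number of nodes before $v$. The *value* $a(v)=y(v)+t(v)-x(v)$ of a node is its target plus its number of earlier non-neighbors. The value of a filler is its target. A triple with targets $(c,l,l')$ has the following values:

- $(c,\,l+1,\,l'+1)$ if the center comes first, in which case the triple is *selected*;
- $(c+2,\,l,\,l')$ if the center comes last, in which case it is *rejected*;
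- $(c+1,\,l,\,l'+1)$ otherwise, up to swapping the ends, in which case it is *split*.

**A lower bound on the cost.** Let $A$ be the multiset of all values. For multisets $A',A''$ of $N$ numbers below $2$, put $K(A',A'')=\sum_{a'\in A',\,a''\in A''}\max(a',a'')$. Let $D_{A'}(z)$ count the elements of $A'$ that are at most $z$. Then $K(A',A'')=2N^2-\int_{-\infty}^2D_{A'}D_{A''}\,dz$, and therefore
$$2K(A,A^*)-K(A,A)-K(A^*,A^*)=\int(D_A-D_{A^*})^2\,dz.\tag{2}$$
This is the classical one-dimensional identity for the energy distance [10].

The sum $\sum_v t(v)a(v)$ adds up the value of the later node over all pairs of nodes. Hence $2\sum_v t(v)a(v)\le K(A,A)-\sum_v a(v)$, with equality if the values are nondecreasing along the ordering. Define
$$\mu(z)=\sum_{b\in A^*}\max(z,b),\qquad h(z)=z^2+z-2\mu(z).$$
Since $Q+\sum_v y(v)^2=\sum_v(t(v)-a(v))^2$, equation (2) gives
$$Q\ \ge\ Q_0+\sum_v h(a(v))+\int(D_A-D_{A^*})^2\,dz,\tag{3}$$
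where $Q_0=\sum_{t=0}^{N-1}t^2+K(A^*,A^*)-\sum_v y(v)^2$ is a constant. Equality holds in (3) if the values are nondecreasing.

**Comparing the arrangements of a triple.** Let $c\in\mathcal C$ and $l\in\mathcal L$. We compute three increments of $\mu$.

- From $c$ to $c+2$, each pair $\{b,b+2\}$ with $b\in\mathcal C$ contributes $c+2-b$. Each $b\in\mathcal L\cup(\mathcal L+1)$ also contributes $c+2-b$. The total is $5M(c+\frac12)+6M$.
- From $l$ to $l+1$, each pair $\{b,b+1\}$ with $b\in\mathcal L$ contributes $l+1-b$, each $b\in\mathcal C$ contributes $1$, and the rest contribute nothing. The total is $2Ml+3M$.
- From $c$ to $c+1$, each $b\in\mathcal C$ contributes at most $1$, each $b\in\mathcal L$ contributes $c+1-b$, and the rest contribute nothing. The total is at most $M+2M(c+1)$.

Consequently,
$$\begin{aligned}
h(c+2)-h(c)&=4-12M-(10M-4)(c+\tfrac12),\\
h(l+1)-h(l)&=2-6M-(4M-2)\,l,\\
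h(c+1)-h(c)&\ge-2M-(4M-2)(c+1).
\end{aligned}$$
By construction, every triple satisfies $(10M-4)(c+\frac12)=(4M-2)(l+l')$. So it contributes the same amount to $\sum_v h(a(v))$ whether it is selected or rejected. A split triple contributes more, by
$$\big(h(c+1)-h(c)\big)-\big(h(l+1)-h(l)\big)\ \ge\ (4M-2)(l-c)\ >\ 0.$$

Let $q$ be $Q_0$ plus the value of $\sum_v h(a(v))$ when no triple is split, and let $\kappa=\varepsilon^{-2}$.

**Correctness.** Suppose that an ordering has $Q\le q$. By (3), no triple is split and $A=A^*$. Comparing the values near $-\frac12$ shows that the selected centers have targets $\mathcal C_0$. Comparing the values near $1$ shows that the selected ends have targets $\mathcal L_0$. No $\alpha_i$ equals any $\beta_j$, so the selected triples use exactly the multisets $\{\alpha_i\}$ and $\{\beta_j\}$, with sums $\{s_k\}$. This is a solution.

Conversely, given a solution, declare its triples selected and all others rejected. Give the nodes the corresponding values, which form $A^*$, and sort the nodes by value. A selected center has value near $-\frac12$ and so precedes its ends. A rejected center has value near $\frac32$ and so follows them. The declared values are thus the true values of this ordering, and (3) gives $Q=q$. ∎

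### 4.4 Complexity Analysis of the Optimal Defense Problem

The reductions above choose the resources themselves. An instance of Optimal Defense contains no distribution, so its difficulty must come from the network.

**Theorem 3.** *In each of the following classes, Optimal Attack is NP-complete even for $\phi\equiv0$, and Optimal Defense is coNP-complete even for $\Phi=1$:*

- *(a) cographs;*
- *(b) networks with no cycle of length 3 or 4;*
- *(c) complements of the networks in (b).*

*Proof.* In Appendix A we show that, in each class, it is NP-hard to distinguish $\tau_r(0)\le t$ from $\tau_r(0)\ge t+3$, given $r$ and a rational $t$. Put $T=\lfloor t\rfloor+2$. One unit of resources delays any attack by at most one unit of time. So in the first case $\tau_r(\phi)<T$ for every $\phi$ of total at most $1$. In the second case $\tau_r(\phi)>T$ for every $\phi$. ∎

The main case is (a), which builds on Theorem 2. The other two are short reductions of a standard kind. The network used in the hardness proof of [13] also lies in class (b), but that proof uses nonzero resources.

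### 4.5 Optimal Strategies for Complete Multipartite Networks and Trees

**Theorem 4.** *If every component of $G$ is complete multipartite or a tree, then optimal strategies of both players can be computed in polynomial time.*

*Proof.* We begin with the attacker. An attack stays within one component, and it suffices to find a fastest attack of each length $r$. For trees, the dynamic program of [13, Appendix B] does this for every seed.

Consider a complete multipartite component and $r\ge2$. We try all choices of the first two nodes, which must lie in different parts. Within each part, sort the remaining nodes by nondecreasing weight. For a remaining node $v$, let $k(v)$ count the nodes of its part that are among the first two or are sorted before $v$.

We compute a minimum-cost assignment of distinct remaining nodes to the positions $3,\dots,r$. Placing $v$ in position $i$ is allowed if $i-1-k(v)>0$, and it costs
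$$\mathrm{cost}(v,i)=\frac{w(v)}{i-1-k(v)}.$$
We claim that the optimum equals the least time spent on positions $3,\dots,r$ by an attack with these first two nodes.

In an attack, $x$ is nondecreasing along the positions filled from one part, and it does not depend on which nodes of that part fill them. So it is best to use an initial segment of each sorted part, in sorted order. Such an attack is an assignment whose cost equals the time spent on these positions.

Conversely, take an optimal assignment, and let $u,v$ lie in one part with $k(u)<k(v)$. If $v$ is used and $u$ is not, replacing $v$ by $u$ is allowed and does not raise the cost. If $v$ is in position $i$ and $u$ is in position $j>i$, swapping them is allowed. The swap does not raise the cost, because
$$\mathrm{cost}(v,i)-\mathrm{cost}(v,j)=\frac{w(v)(j-i)}{(i-1-k(v))(j-1-k(v))}\ \ge\ \mathrm{cost}(u,i)-\mathrm{cost}(u,j).$$
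After polynomially many replacements and swaps, each used node $v$ is preceded by exactly $k(v)$ nodes of its part. The assignment is then an attack, and its costs are the true activation times. This proves the claim.

We now turn to the defender. For each $r$, consider the linear program
$$\max z\quad\text{subject to}\quad\phi\ge0,\quad\sum_v\phi(v)\le\Phi,\quad z\le\tau(\gamma)\ \text{ for all attacks $\gamma$ with $r$ nodes}.$$
A linear program whose constraints have polynomial encoding length can be solved exactly in polynomial time, provided violated constraints can be found in polynomial time [5]. The attacker's algorithm finds them. The defender takes the least $r$ whose optimum is at least $T$ and plays a distribution with $\tau_r(\phi)\ge T$. She loses at most $r-1$ nodes, and by the choice of $r$ no distribution loses fewer. ∎

## 5 Classifications of Network Classes

We now combine the algorithms with the lower bounds.

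**Theorem 5.** *Let $X$ be a fixed network. If $X$ is a proper induced subnetwork of $P_4$, then both players have polynomial algorithms on $X$-free networks. Otherwise, on $X$-free networks, Optimal Attack is NP-complete even for $\phi\equiv0$, and Optimal Defense is coNP-complete.*

*Proof.* A proper induced subnetwork of $P_4$ is an induced subnetwork of $P_3$ or of $K_2+K_1$. The $P_3$-free networks are disjoint unions of cliques, and the $(K_2+K_1)$-free networks are complete multipartite. Theorem 4 covers both.

If $X$ contains an induced $P_4$, then class (a) of Theorem 3 is $X$-free. If $X$ contains a cycle of length 3 or 4, then class (b) is $X$-free. If the complement of $X$ contains such a cycle, then class (c) is $X$-free.

Suppose that none of these holds. Any longer induced cycle contains an induced $P_4$, so $X$ is a forest, and each of its components is a star or a single node. It has no three independent nodes, and at most one of its components has an edge. Hence $X$ is an induced subnetwork of $P_3$ or of $K_2+K_1$. ∎

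**Theorem 6.**

- *(i) Consider a hereditary class closed under joins. If all its networks are complete multipartite, then Optimal Attack is polynomial on it. Otherwise it is strongly NP-hard.*
- *(ii) Consider the networks generated from a single edge by some of three operations: attaching a leaf, adding a true twin, and adding a false twin. If one operation is allowed, both players have polynomial algorithms. If two or more are allowed, Optimal Attack is strongly NP-complete.*

*Proof.* (i) If some member is not complete multipartite, the class contains $K_2+K_1$ and the single node. It then contains all joins of copies of these two networks, and these joins are the networks of Theorem 2. The other case follows from Theorem 4.

(ii) The single operations generate trees, cliques, and complete bipartite networks, all covered by Theorem 4. Each pair of operations generates a hard class.

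- *True and false twins.* Start from a clique. Giving a node a false twin, and then giving that twin a true twin, creates one deleted $P_3$. Repeating this yields the networks constructed for Theorem 2.
- *Leaves and true twins.* A connected threshold network $G$ with at least three nodes has a universal node $u$. In $G-u$ some node is isolated or universal, so in $G$ it is a leaf or a true twin of $u$. Deleting it leaves a connected threshold network. By induction, all these networks are generated.
- *Leaves and false twins.* In a connected chain network with at least three nodes, take a node with the smallest neighborhood on its side. Its neighbors are adjacent to that entire side. So either it is a leaf or two of its neighbors are false twins, and induction applies again.

The last two cases are hard by Theorem 1. ∎

## 6 Discussion and Conclusions

We asked how far the exact algorithms for cliques, stars, and trees in [13] can be extended. Cliques and stars belong to a larger tractable class, the complete multipartite networks. Unless P = NP, the attacker has no polynomial algorithm on any larger hereditary class closed under joins. In particular, her problem is polynomial when the minimum degree is at least $n-2$ and strongly NP-complete when it is $n-3$. Nested neighborhoods do not make her problem tractable either.

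Our lower bounds concern exact solutions. The relative time gaps in Theorems 1 and 2 are inverse polynomial, so these theorems do not exclude good approximations. The distributions in those theorems are chosen by the reductions and need not be optimal defenses. Finally, Theorem 3 concerns the defender's optimal loss, and does not address producing an optimal distribution without knowing its loss.

One direction for future work is the complexity of Optimal Defense on threshold and chain networks. Our method of simulating resources by degrees does not preserve nestedness, so it leaves these cases open. Another is whether the time of the fastest attack on these networks admits an approximation scheme.

## References

[1] A. Alshamsi, F. L. Pinheiro, and C. A. Hidalgo. Optimal diversification strategies in the networks of related products and of related research areas. *Nature Communications*, 9:1328, 2018.

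[2] N. A. Borsik and P. Madarasi. Separable convex optimization over indegree polytopes. arXiv:2509.06182, 2025.

[3] R. J. Gardner, P. Gritzmann, and D. Prangenberg. On the computational complexity of reconstructing lattice sets from their X-rays. *Discrete Mathematics*, 202, 1999.

[4] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[5] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[6] Z. Király and D. Pálvölgyi. Acyclic orientations with degree constraints. arXiv:1806.03426, 2018.

[7] M. D. König, C. J. Tessone, and Y. Zenou. Nestedness in networks: A theoretical model and some applications. *Theoretical Economics*, 9, 2014.

[8] N. V. R. Mahadev and U. N. Peled. *Threshold Graphs and Related Topics*. North-Holland, 1995.

[9] S. Poljak. A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 15, 1974.

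[10] G. J. Székely and M. L. Rizzo. Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference*, 143, 2013.

[11] M. Tambe. *Security and Game Theory*. Cambridge University Press, 2011.

[12] M. Waniek, K. Elbassioni, F. L. Pinheiro, C. A. Hidalgo, and A. Alshamsi. Computational aspects of optimal strategic network diffusion. arXiv:1809.03141, 2018.

[13] M. Waniek, T. P. Michalak, and A. Alshamsi. Strategic attack & defense in security diffusion games. arXiv:1809.08538, 2018.

## Appendix A: Attacks on Undefended Networks

For each class in Theorem 3, we prove that distinguishing $\tau_r(0)\le t$ from $\tau_r(0)\ge t+3$ is NP-hard. Throughout this appendix, weights equal degrees.

### A.1 Cographs

Take an instance $(H,y,q,\kappa)$ from the proof of Theorem 2. It has $N$ nodes, all targets satisfy $|y(v)|\le2$, and the triples and fillers together number fewer than $N$. Let
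$$\beta=4\kappa N^3(N+4),\qquad B=(8N-5)\beta,\qquad\lambda=2,$$
and take $\Lambda$ and $\Theta$ from Lemma 1. Note that $\Lambda>B$.

- **Nodes.** There are disjoint sets $X_1,X_1',\dots,X_N,X_N'$, each of size $4\Lambda\beta$. Each triple and each filler receives its own index $i<N$. Its ends, or the filler itself, lie in $X_i$, and its center lies in $X_i'$. The set $X_N$ contains $B$ *base* nodes. The nodes of $H$ and of the base are *real*, and all others are *dummies*.
- **Edges.** Start with all edges except those between $X_i$ and $X_i'$ for each $i$. Every degree is then $\Lambda(B+\beta)-1$. Disconnect each node $v$ of $H$ from $\Lambda(\beta-2y(v))-1$ dummies in its own set, using different dummies for different nodes. Disconnect all base nodes from one common group of $\Lambda(\beta+4)-1$ dummies in $X_N$.

There are enough dummies, since both $2\Lambda(\beta+4)$ and $B+\Lambda(\beta+4)$ are at most $4\Lambda\beta$.

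Each set induces the complement of a disjoint union of complete bipartite networks and single nodes, which is a cograph. The whole network is the join, over $i$, of the disjoint unions of $X_i$ and $X_i'$. Hence it is a cograph.

The real nodes induce $H$ with $B$ universal nodes added. The degrees are:

- $\Lambda(B-4)$ for a base node;
- $\Lambda(B+2y(v))$ for a node $v$ of $H$, which lies between $\Lambda(B-4)$ and $\Lambda(B+4)$;
- at least $\Lambda(B+\beta-1)$ for a dummy.

Let $r=B+N$. We first show that a fastest attack with $r$ nodes uses no dummy. Let $w_1\le\dots\le w_r$ be the degrees of the real nodes, and let $T_0=\sum_i w_i/\max(1,i-1)$. The node in position $i$ has at most $i-1$ earlier neighbors. By the rearrangement inequality, an attack containing a dummy therefore takes time at least
$$T_0+\frac{\Lambda(\beta-5)}{2B}.$$
Now attack the real nodes in order of degree, with the base first. Each node of $H$ is adjacent to all but at most two of its predecessors, so this takes time at most
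$$T_0+N\cdot\frac{2\Lambda(B+4)}{B(B-2)}\ \le\ T_0+\frac{4N\Lambda}{B}.$$
This is smaller, because $\beta-5>8N$.

Next we show that the base may be captured first. Suppose that a node $v$ of $H$ is in position $i$ and a base node $o$ is in position $i+1$. Swapping them gives a valid attack. If $i=1$, the time is unchanged. Otherwise the swap saves $d(v)/\big(x(v)(x(v)+1)\big)$ and costs $d(o)/\big((i-1)i\big)$. Since $x(v)\le i-1$ and $d(o)\le d(v)$, the time does not increase.

Therefore $\tau_r(0)=T_B+\min_\pi S(\pi)$, where $T_B=\Lambda(B-4)\big(1+\sum_{i=1}^{B-1}1/i\big)$. By Lemma 1, the claim holds with $t=T_B+\Theta-2$. ∎

### A.2 Networks without Short Cycles

We reduce from Clique, with a graph $F$ on $f$ nodes and clique size $k\ge4$. Let
$$D=f+6,\qquad r=k+\tbinom k2,\qquad t=\tfrac D2\Big(3r-1-2\tbinom k2\Big)\le Dr.$$
Subdivide every edge of $F$ once, and call the result the *core*. Attach private neighbors, called *guards*, to every core node until its degree is $D$. Attach $Dr+3$ leaves to every guard. All cycles have length at least six.

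The captured nodes always form a connected set, so a guard has at most one earlier neighbor. Thus an attack containing a guard takes time at least $t+3$. Every other attack with $r$ nodes lies in the core.

Suppose that the nodes of such an attack induce $e$ edges. For positive integers $x$ we have $1/x\ge(3-x)/2$, with equality for $x\le2$. So the attack takes time at least $\frac D2(3r-1-e)$, with equality if every node has at most two earlier neighbors.

If $F$ has a $k$-clique, start at one of its nodes. Capture the subdivision nodes on its $k-1$ clique edges, then the other clique nodes, and then the remaining subdivision nodes of the clique. This takes time exactly $t$.

Suppose that $F$ has no $k$-clique. Let the attack contain $j$ original nodes, spanning $e'$ edges of $F$. Then $e\le(r-j)+\min(r-j,e')$. This is less than $2\binom k2$ in every case:

- if $j>k$, because $r-j<\binom k2$;
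- if $j=k$, because $e'<\binom k2$;
- if $j<k$, because $\binom j2-j<\binom k2-k$.

Hence the time is at least $t+D/2\ge t+3$. ∎

### A.3 Complements of Networks without Short Cycles

Independent Set is NP-complete on graphs with no cycle of length 3 or 4, since subdividing an edge twice raises the independence number by exactly one [9]. Let $F$ be such a graph on $f$ nodes, and let $r$ be the required size, with $3\le r\le f$.

Attach leaves to every node of $F$ until its degree is $4f$, and let $G$ be the complement of the result. In $G$, the original nodes have degree $D=n-1-4f\ge3f^2-2f-1$. The added nodes have degree $D+4f-1$. Put $t=D\big(1+\sum_{i=1}^{r-1}1/i\big)$.

In any attack, position $i$ takes time at least $D/\max(1,i-1)$, and these bounds sum to $t$. An independent set of size $r$ in $F$ is a clique in $G$ and attains them all.

If there is no such set, every attack with $r$ nodes contains an added node or two nodes that are non-adjacent in $G$. In the first case, some position exceeds its bound by at least $(4f-1)/(r-1)\ge3$. In the second, some position exceeds it by at least $D/\big((r-1)(r-2)\big)\ge3$. Hence $\tau_r(0)\ge t+3$. ∎
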